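# Underdeterministic Independence with Feedback

Claude

*Autonomous unpublished manuscript*

A causal diagram can tell you that two things that may each happen may also happen together. Wysocki (2023) proves this for underdeterministic models, whose equations can return several values: d-separation implies a non-probabilistic kind of conditional independence. His *independence theorem* covers recursive models and gives a sufficient condition. If the diagram has cycles, the condition is no longer sufficient.

I prove a theorem that allows cycles and gives a necessary and sufficient condition. It concerns models with finitely many variables, none its own parent. The ranges are arbitrary, and solutions needn't be unique. You specify a diagram, a set of equations known to be deterministic, and any list of variable sets on which interventions are known to leave at least one solution. A polynomial-time test then identifies exactly the underdeterministic independences that hold in all models meeting the specification, before or after intervening on any given variables. A single model with finite ranges refutes all the others.

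I first show what feedback breaks and review earlier work (§1). Then I define the models (§2) and the test (§3). The main theorem follows, together with a causal Markov condition for models with feedback (§4). The same method yields exact versions of Wysocki's two corollaries about interventions (§5). The longer proofs come last (§7).

## 1 Motivation

Two ministers, a and b, may each announce a low or a high rate. Trader q imitates trader p. Trader p stays out of the market if the ministers agree, and otherwise does the opposite of q. With arithmetic modulo 2, and commas separating possible values:

a ← 0, 1;  b ← 0, 1;  p ← (a + b)(q + 1);  q ← p.  (1)

If the ministers disagree, the equations demand p = p + 1. (The loop is borrowed from Neal, 2000.) So a = 0 is possible and b = 1 is possible, but they aren't possible together, although the empty set d-separates a from b.

The trouble is that forcing the ministers to disagree leaves no solution. Call a set of variables *safe* if no intervention on it does that. In (1), fifteen of the sixteen sets are safe. Intervening on a trader breaks the cycle, and intervening on at most one minister lets the ministers agree. One unsafe set is therefore enough to make d-separation unsound. A modeler will often know that some sets are safe, say from an equilibrium existence theorem, and know nothing about others. I ask what such partial knowledge entails.

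For acyclic diagrams, much is settled. Underdeterministic independence is known in database theory as embedded multivalued dependency (Fagin, 1977). Verma and Pearl (1988) derive the soundness of d-separation from the graphoid axioms and the Markov condition. Geiger, Verma, and Pearl (1990) give a complete criterion that takes deterministic variables into account. Fritz and Klingler (2023) prove the d-separation theorem in a categorical setting that covers finite multivalued functions. Beyond recursive models, Halpern (2000) and Barbero (2024) axiomatize counterfactuals for deterministic and indeterministic equations, respectively, but don't give separation criteria.

The criteria I know of for cyclic diagrams concern probabilities. There, d-separation can fail even if solutions are unique (Spirtes, 1995; Neal, 2000, correcting Pearl & Dechter, 1996). It holds for discrete models whose ancestral subsystems are all uniquely solvable (Forré & Mooij, 2017; Bongers et al., 2021). Closest in aim is the p-separation of Ferradini, Gitton, and Vilasini (2025), which is sound and complete for consistent models with finite ranges. Each of these results fixes one assumption about solvability. The theorem below takes the assumption as an input, and it is exact for every list of safe sets. It makes no claim about probabilistic independence.

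Several tools are borrowed. The test extends the moralization test of Lauritzen et al. (1990), and it treats determinism as Geiger, Verma, and Pearl do. Two-row counterexamples come from Sagiv et al. (1981), and products of counterexamples from Fagin (1982). Supplying missing solutions with fresh values is the idea behind the chase in database theory. Safety can be written as a joinless existential rule, and Gogacz and Marcinkowski (2013) show that such rules admit finite countermodels. Determinism isn't a rule of that kind, so I build the finite models directly.

## 2 Models

A *model* 𝔐 has a finite set V of n variables. Lowercase letters denote variables, and capitals denote sets of them. Each variable v has a nonempty range, a set of parents pa(v) ⊆ V∖{v}, and an equation. The equation maps every assignment over pa(v) to a nonempty set of values of v. It is *deterministic* if that set is always a singleton. Each parent must make a difference to the set for some values of the other parents.

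The *diagram* has an edge to each variable from each of its parents. A variable's *family* consists of it and its parents, and pa(K) is the set of all parents of members of K. An assignment *satisfies* v's equation if its value for v is among those the equation returns. A *solution* is an assignment over V that satisfies every equation. These are Wysocki's definitions without the ban on cycles.

An *intervention* ρ on J replaces the equation of every v ∈ J with one that has no arguments and returns some nonempty set of values. The result is 𝔐_ρ. If ρ sets J to the single assignment j, I write 𝔐_{J=j}. The intervention on ∅ changes nothing.

For disjoint X and Y, and any Z, independence in a model is defined by:

> X ⫫ Y | Z iff for any solutions σ, σ′ that agree on Z, some solution agrees with σ on X ∪ Z and with σ′ on Y.  (2)

A set I is *safe* in 𝔐 iff 𝔐_{I=i} has a solution for every assignment i over I. Equivalently, would-counterfactuals with antecedents I = i entail the corresponding might-counterfactuals. In a recursive model, every set is safe.

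A *specification* ⟨G, D, 𝓘⟩ consists of a directed graph G on V without self-loops, a set D ⊆ V, and a list 𝓘 of subsets of V. A model *fits* it if the model's diagram is G, the equations of D are deterministic, and every member of 𝓘 is safe. Other equations may happen to be deterministic, and other sets may happen to be safe. Everything below is relative to a specification.

## 3 Pruning

The usual test for d-separation begins by discarding all non-ancestors of the variables in question. In (1), this is the step that fails, because the discarded equations constrain the remaining variables. The remedy is to discard only what the specification guarantees to be solvable.

Fix the set J of variables intervened on. Let G_J be G without the edges into J. The *closure* cl_J(S) is the least superset of S that contains every v ∈ D∖J whose parents it contains. I write cl(S) for cl_∅(S).

A nonempty set K is a *block* if it is a singleton or if, for some I ∈ 𝓘,

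> K is disjoint from J ∪ cl_J(I), and pa(K) ⊆ K ∪ cl_J(I).  (3)

Now fix a set Q of protected variables. A block K ⊆ E is *removable* from E if it is disjoint from Q and has no child in E∖K in the graph G_J. Start with E = V, and remove removable blocks until there are none. What remains is the *core*, core_J(Q). It doesn't depend on the order of the removals (§7.1).

In the *moral graph* of the core, two variables are adjacent if both belong to the G_J-family of some variable of the core. Paths include their endpoints and may consist of one variable. Define:

> Z *separates* X from Y *under* J iff every path from X to Y in the moral graph of core_J(X ∪ Y ∪ Z) meets cl_J(Z).  (4)

For an illustration, extend the diagram of (1) with a third minister c and a second pair of traders p′ ⇄ q′, where q → p′ and c → p′. Let D = J = ∅, and ask whether c separates a from b.

Suppose the list is {q, c}, {a, b}. The first set lets you remove {p′, q′}, and the second then lets you remove {p, q}. Three isolated variables remain, so the answer is yes. Neither set suffices alone. With only {q, c}, the loop {p, q} stays. With only {a, b}, nothing is removable, since a removable block would have to contain p′ and hence the protected c. In both cases, a and b are adjacent as parents of p.

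## 4 Independence and the causal Markov condition

**Theorem 1 (exact independence theorem).** *Fix a specification. For any J, X, Y, Z ⊆ V with X and Y disjoint, the following are equivalent:*

1. *Z separates X from Y under J.*
2. *X ⫫ Y | Z in 𝔐_ρ for every fitting model 𝔐 and every intervention ρ on J.*

*Moreover, there is one fitting model 𝔚 with finite ranges such that, for every J, some intervention on J yields a model that has solutions and whose independences are exactly the separations under J. Separation can be decided in time polynomial in n and the length of the list 𝓘.*

The proof is in §7.1–§7.5. Take J = ∅ for the independences of the model itself. If you want only interventions that give single values to some J₀ ⊆ J, add J₀ to Z. This works because conditioning on values of J₀ leaves the same solutions as narrowing the intervention to those values.

On an acyclic diagram, removing singletons leaves just Q and its ancestors. For D = J = ∅, (4) is then the moralization test, which is equivalent to d-separation (Lauritzen et al., 1990). So Theorem 1 contains Wysocki's theorem. The moralization test and d-separation also agree on cyclic graphs (Spirtes, 1995), and this gives a much weaker substitute for recursiveness.

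**Corollary 2.** *Suppose that pa(K)∖K is safe in 𝔐 for every strongly connected component K with at least two variables. Then d-separation implies independence in 𝔐, whatever the ranges and the number of solutions. In particular, the causal Markov condition holds for components: every strongly connected component K is independent from its non-descendants given pa(K)∖K.*

*Proof.* List those safe sets, and take D = J = ∅. Every component is a block. The components that contain neither a member nor an ancestor of Q can be removed in reverse topological order, and no others can. Thus (4) is the moralization test. For the last claim, K and its non-descendants form a set closed under parents. In its moral graph, every neighbor of K outside K is a parent of K. ∎

The harder half of Theorem 1 says that safety assumptions never combine to yield an independence that pruning misses. This depends on having enough values.

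**Proposition 3.** *For every k, there is a specification with variables a and b that aren't separated by ∅ (under ∅), although a ⫫ b | ∅ in every fitting model whose ranges have at most k values.*

Thus the ranges of 𝔚 can be finite, but no one bound serves all specifications (§7.7).

## 5 Interventions

Wysocki proves two corollaries for recursive models. Intervening on proper non-ancestors of Y doesn't change the possible values of Y. And if Z screens Y off from Z's ancestors, then setting Z to possible values has the same effect on Y as conditioning on them. Both have exact counterparts for any specification.

**Theorem 4.** *Fix a specification.*

*(a) The possible values of Y are the same in 𝔐 and 𝔐_ρ, for every fitting 𝔐 and every intervention ρ on J, iff J is disjoint from both core_∅(Y) and core_J(Y).*

*(b) Let Y and Z be disjoint. The values of Y possible in 𝔐_{Z=z} are those co-possible with Z = z in 𝔐, for every fitting 𝔐 and every z possible in 𝔐, iff every path from Y to pa(Z) in the moral graph of core_∅(Y ∪ Z) meets cl(Z).*

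The proof is in §7.6. For an illustration, take the three ministers again, with {a, b} as the only listed safe set. Let Y = {a, b} and J = {c}. The five variables outside Y form a block before the intervention, so core_∅(Y) = Y. After it, c can't belong to that block, and core_J(Y) = V. Hence, in some fitting model, intervening on the third minister changes what the first two may jointly announce, although she is an ancestor of neither. Her freedom to adjust was what kept the traders' equations solvable.

## 6 Conclusion

Recursiveness guarantees that the equations a test discards can be solved. Any list of safe sets provides part of that guarantee, and pruning extracts all the underdeterministic independences it entails. The test is exact when the sizes of the ranges are left unspecified. By Proposition 3, a known bound on the ranges can entail more, and I haven't characterized what it adds.

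## 7 Proofs

### 7.1 Prerequisites

Fix J and Q. Call a set *ancestral* if it contains the G_J-parents of its members. Every set reached by pruning is ancestral and contains Q.

**Lemma 1.** *The core is independent of the order of removals and can be computed in polynomial time.*

*Proof.* Let E\* be the final set of one pruning. Suppose that E\* ⊆ E, that K is removable from E, and that K ∩ E\* is nonempty. If K is a singleton, so is K ∩ E\*. If K satisfies (3), so does K ∩ E\*, because E\* is ancestral and K avoids J. Also, K ∩ E\* avoids Q and has no child in E\*∖K. It is therefore removable from E\*, a contradiction. So no pruning removes any member of E\*. Any two final sets thus contain each other.

A removable block satisfying (3) for I is closed under parents and children within E∖cl_J(I). It is therefore a union of connected components of G_J restricted to that set, ignoring edge directions. Each of those components is itself a removable block. So it suffices to test the singletons and, for each I ∈ 𝓘, at most n components. There are at most n removals. ∎

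Given the core, (4) is a reachability test. This proves the running time claimed in Theorem 1.

**Lemma 2 (extension).** *Let 𝔐 fit the specification, and let ρ be an intervention on J. Any assignment over core_J(Q) that satisfies the core's equations in 𝔐_ρ extends to a solution of 𝔐_ρ.*

*Proof.* It suffices to undo one removal. Let K be removed from E, and let σ be an assignment over E′ = E∖K that satisfies the equations of E′. These equations mention only E′. If K is a singleton, give its member any value that its equation returns.

Otherwise, take I as in (3). Choose i over I agreeing with σ on I ∩ E′. By safety, 𝔐_{I=i} has a solution σ′.

I claim that σ and σ′ agree on cl_J(I) ∩ E′. They agree on I ∩ E′. Any other v in that set belongs to D∖J. Its parents lie in E′ and entered the closure before it. Both assignments satisfy v's original, deterministic equation, so the claim follows by induction.

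Since K avoids I and J, σ′ satisfies K's equations, and these are the same in 𝔐_ρ. The parents of K outside K lie in cl_J(I) ∩ E′. So extending σ by the values of σ′ on K satisfies all equations of E. ∎

**Lemma 3 (patching).** *Let E be a core, let S ⊆ E, and let assignments σ, σ′ over V agree on a set C. Let A consist of the variables reachable from S by paths in E's moral graph that avoid C. Let ω equal σ on A and σ′ on E∖A. Then ω agrees with σ on S and on every family that meets A, and it agrees with σ′ on every other family. Here the families are those of members of E in G_J.*

*Proof.* We have S ⊆ A ∪ C. A family is a clique, so a family that meets A also lies in A ∪ C. On E ∩ (A ∪ C), ω agrees with σ. The last claim is immediate. ∎

### 7.2 Separation entails independence

Assume (4), and let σ, σ′ be solutions of 𝔐_ρ that agree on Z. By induction along the closure, they agree on C = cl_J(Z). Apply Lemma 3 to E = core_J(X ∪ Y ∪ Z) and S = X.

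The resulting ω agrees with a solution on each family, so it satisfies the equations of E. It agrees with σ on X ∪ Z. By (4), A avoids Y, so ω agrees with σ′ on Y. Lemma 2 extends ω to the solution required by (2).

### 7.3 Stamps

For the converse, I need to add solutions that make the listed sets safe without adding unwanted solutions on the core. With infinite ranges, one could mark each added value with a time later than the times of its inputs. Stamps are a finite substitute for times. (Compare the finite digraphs of Anbalagan et al., 2015, which have no short cycles although every small set is dominated. Here the relation may depend on a variable, which permits a short construction.)

Let W be the finite set of words over V with no repeated letter, including the empty word ε. A *stamp* is a function t: W → {1, …, |W|} such that t(ε) ≠ t(w) for every nonempty w. For a variable u, write

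> s ≺_u t iff t(uw) = s(w) whenever uw ∈ W.

**Lemma 4.** *(a) Given one stamp s_u for each u in some set of variables, there is a stamp t with s_u ≺_u t for all these u.*

*(b) There is no cycle t₁ ≺_{u₁} t₂ ≺_{u₂} ⋯ t_k ≺_{u_k} t₁ with k ≥ 1 and u₁, …, u_k distinct.*

*Proof.* (a) Put t(uw) = s_u(w) for the given u, and give the remaining nonempty words the value 1. This uses at most |W| − 1 numbers. Give ε an unused one.

(b) The word u_k ⋯ u₁ belongs to W, and

t₁(u_k ⋯ u₁) = t_k(u_{k−1} ⋯ u₁) = ⋯ = t₁(ε).

So t₁ isn't a stamp. ∎

### 7.4 The witness lemma

A *table* gives each variable v a possibly empty set of *rows*, which are 0/1 assignments over v's family in G. If v ∈ D, distinct rows of v must differ on pa(v).

**Lemma 5.** *For any J and any table, there is a fitting model 𝔑 with finite ranges, each containing 0 and 1, such that:*

*(a) For v ∉ J, every row of v satisfies v's equation.*

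*(b) If every variable has the all-zero row, then an intervention on any set leaves a solution, provided it allows each of its variables the value 0.*

*(c) Let ρ be an intervention on J that allows only values in {0, 1}, and let Q be any set. If a solution of 𝔑_ρ has values in {0, 1} on Q, it has such values on core_J(Q). Its restriction to the family of any v ∈ core_J(Q)∖J is then a row of v.*

*Proof.* **The values.** A *type* is a pair (K, U) of one of the forms

({v}, ∅) for v ∈ V,  or  (V∖cl(I), cl(I)∖cl_J(I)) for I ∈ 𝓘.

A *tag* is a triple (K, U, t) consisting of a type and a stamp. Each value has two parts. Its *main part* is a bit or a tag. Its *alarm* is a vector (α₀, …, α_n) of bits, which *rings* if it is nonzero. Identify 0 and 1 with the values that have these main parts and a zero alarm. A variable *bears* a tag, and that tag's stamp, if the tag is its main part.

**The equations.** The alarm of v is computed deterministically. Its α₀ is 1 iff v ∈ J, and its α_{m+1} is 1 iff some parent's α_m is 1. Whatever values an intervention imposes, the remaining alarms can be solved for one index at a time, regardless of the main parts.

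Given the values of its parents, v *admits* the tag (K, U, t) if v ∈ K and:

- (A1) every parent in K bears that same tag;
- (A2) every parent u ∉ K that bears a stamp s has s ≺_u t;
- (A3) the alarm of every parent in U rings.

By Lemma 4(a), v always admits some tag of type ({v}, ∅).

Also, v admits at most one tag borne by a parent. For suppose that parents u and u′ bear distinct admitted tags (K, U, t) and (K′, U′, t′). By (A1), u′ ∉ K and u ∉ K′. By (A2), t ≺_u t′ ≺_{u′} t, contrary to Lemma 4(b).

A row of v *matches* if it agrees with the main parts of all of v's parents. If v ∉ D, its main part may be the bit that any matching row gives it, or any admitted tag. If v ∈ D, its main part is given by the first clause that applies:

1. the bit given by the matching row, if there is one;
2. the admitted tag borne by a parent, if there is one;
3. the first admitted tag of type ({v}, ∅), in some fixed ordering of the tags.

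Every equation returns a value, and those of D return exactly one. Every parent makes a difference, because its α₀ controls the child's α₁ when the other parents' alarms are zero. So the diagram is G. Note that an equation returns a tag only if the tag is admitted, and a bit only if a matching row gives it.

Claim (a) is now immediate. For (b), give the intervened variables the value 0, give all other variables the main part 0, and compute their alarms.

**Safety.** Let I ∈ 𝓘, and set I to arbitrary values. Compute all other alarms. Then compute the main parts on cl(I)∖I from their deterministic equations, in the order in which the variables enter the closure.

Let (K, U) be the type of I. Every alarm in U rings. Indeed, a member of U lies in D∖I, and its parents entered cl(I) before it. Since it isn't in cl_J(I), it either belongs to J or has a parent in U. Tracing back gives a directed path to it, within U, from a member of J. No variable on the path is intervened on. If the path has m edges, then m < n and its last variable has α_m = 1.

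By Lemma 4(a), choose t with s ≺_u t for every u ∈ cl(I) that bears a stamp s. Give every member of K the main part (K, U, t). Each of them admits this tag, so the equations of K∖D are satisfied. A variable in K ∩ D has a parent in K, as it would otherwise belong to cl(I). For that variable no row matches, and clause 2 returns the tag. We have a solution, so I is safe.

**Claim (c).** Take a solution as in (c), and put E = core_J(Q). The alarms of J are zero because of ρ. By induction on the index, all alarms are zero.

Suppose some member of E bears a tag. Then some stamp t borne in E is *last*, in this sense: no u ∈ E that bears t has t ≺_u t′ for a stamp t′ borne in E. Otherwise, following these relations would produce a cycle of distinct stamps. Distinct stamps have distinct bearers, so the cycle would contradict Lemma 4(b).

Choose a tag τ = (K, U, t) borne in E whose stamp is last. Let L be the set of its bearers in E. Then L avoids Q and J, whose values are 0 or 1. Each member of L therefore obeys its own equation and admits τ. In particular, L ⊆ K.

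L is a block. If the type is ({v}, ∅), then L is a singleton. Otherwise, the type comes from some I ∈ 𝓘, and L avoids cl_J(I) ⊆ cl(I). All parents of L lie in E. Those in K belong to L by (A1). None lies in U, by (A3), since no alarm rings. The rest lie in V∖(K ∪ U) = cl_J(I). So (3) holds.

L has no child in E∖L in the graph G_J. For suppose v is such a child of u ∈ L. Then v ∉ J, and no row of v matches, because u bears a tag. So v bears an admitted tag (K′, U′, t′) other than τ. By (A1), u ∉ K′. By (A2), t ≺_u t′, although t is last.

Thus L is removable from the core, which is impossible. Hence all values on E are 0 or 1. The equation of any v ∈ E∖J returns such a value only through a matching row. ∎

### 7.5 Independence entails separation

Fix J and Z. Let σ₀ be 0 everywhere. Let σ₁ be 0 on cl_J(Z) and 1 elsewhere. Give every variable the restriction of σ₀ to its family as a row. Give every variable outside J the restriction of σ₁ as well.

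This is a table. If v ∈ D∖J and the two restrictions agree on pa(v), then pa(v) ⊆ cl_J(Z). So v ∈ cl_J(Z), and the restrictions coincide.

Let 𝔑^{J,Z} be the model from Lemma 5, and intervene by v ← 0, 1 for each v ∈ J. By Lemma 5(a), σ₀ and σ₁ are solutions. They agree on Z.

Suppose Z doesn't separate X from Y under J. Then some path from X to Y in the moral graph of core_J(X ∪ Y ∪ Z) avoids cl_J(Z). Suppose also that a solution σ agrees with σ₀ on X ∪ Z and with σ₁ on Y.

Two consecutive variables on the path belong to the family of a core variable outside J. By Lemma 5(c), σ agrees with σ₀ or with σ₁ on that family. Since both variables lie outside cl_J(Z), σ gives them the same value. So σ is constant along the path. But it is 0 at the first variable and 1 at the last. Hence no such σ exists, and X ⫫ Y | Z fails. This proves the equivalence in Theorem 1.

For the single model, let 𝔚 be the product of the models 𝔑^{J,Z} over all pairs (J, Z). Its values are tuples, and its equations act coordinate by coordinate. Products preserve the diagram, determinism, and safety, so 𝔚 fits the specification. Its ranges are finite.

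Given J, let each v ∈ J take any tuple of 0s and 1s. The resulting solution set is the product of the factors' solution sets under v ← 0, 1 for v ∈ J. All of these are nonempty by Lemma 5(b).

If Z doesn't separate X from Y under J, take σ₀ and σ₁ in the factor 𝔑^{J,Z}, and complete both with the same solutions in the other factors. The resulting pair violates (2). If Z does separate X from Y, independence holds by §7.2. This completes the proof of Theorem 1. ∎

### 7.6 Interventions

*Theorem 4(a).* Suppose both cores avoid J. Their equations are then the same in 𝔐 and 𝔐_ρ. By Lemma 2, the restriction of a solution of 𝔐 to core_J(Y) extends to a solution of 𝔐_ρ. Likewise, the restriction of a solution of 𝔐_ρ to core_∅(Y) extends to a solution of 𝔐. So the possible values of Y agree.

For the converse, suppose first that core_∅(Y) meets J. Give the all-zero row to the variables outside J, and no rows to J. Apply Lemma 5 with ∅ in the role of J. By (a), the all-zero assignment solves 𝔑_{J=0}. By (c), no solution of 𝔑 is zero on Y, since a member of J would need a row.

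Suppose instead that core_∅(Y) avoids J but core_J(Y) contains some u ∈ J. Give the all-zero row to the members of core_∅(Y), and no rows to other variables. Apply Lemma 5 with J. By (a) and Lemma 2, some solution of 𝔑 is zero on Y.

Now u ∉ Y, and {u} isn't removable from core_J(Y). So u has a child v ∉ J in that core. Since core_∅(Y) is closed under parents and avoids J, it doesn't contain v. Thus v has no rows. By (c), no solution of 𝔑_{J=0} is zero on Y. ∎

*Theorem 4(b).* A solution of 𝔐 with Z = z always solves 𝔐_{Z=z}, so only the other inclusion is at issue.

Assume the condition on paths. Let σ solve 𝔐_{Z=z}, and let σ′ solve 𝔐 with Z = z. They agree on cl(Z). Apply Lemma 3 to E = core_∅(Y ∪ Z), S = Y, and C = cl(Z). The set A avoids Z and pa(Z). So every family that meets A belongs to a variable outside Z, whose equation σ satisfies. Hence ω satisfies the equations of E in 𝔐. By Lemma 2, it extends to a solution of 𝔐 that has Z = z and agrees with σ on Y.

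Conversely, suppose a path from Y to pa(Z) avoids cl(Z). Use the table of §7.5 for J = ∅, but leave the members of Z only their all-zero rows. In the resulting model, σ₀ solves 𝔑 and σ₁ solves 𝔑_{Z=0}. A solution of 𝔑 that is zero on Z and agrees with σ₁ on Y would be constant along the path, as in §7.5. But it would be 1 at the end in Y, and the rows of Z make it 0 at the end in pa(Z). So there is no such solution. ∎

### 7.7 The ranges can't be bounded

To prove Proposition 3, take parentless variables a, b, c and k + 1 loops p_i ⇄ q_i. Let a, b, and c be parents of every p_i. Let D = ∅, and list the sets I_i = {a, b, p_i} as safe.

Protect a and b. No singleton is removable from V, since every variable has a child. Consider a removable block satisfying (3) for I_i. It can't contain c or q_i, whose child p_i lies outside it. For j ≠ i, it can't contain p_j, or it would contain the parent c. Nor can it contain q_j, or it would contain p_j. So there is no such block. The core is V, and a and b are adjacent in its moral graph.

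Now take a fitting model in which c has at most k values. Fix a possible value of a and a possible value of b. For each i, intervene on I_i with those values and any value of p_i, and choose a solution σ_i. Two of these k + 1 solutions, σ_i and σ_j with i ≠ j, agree on c. In σ_i, replace the values of p_i and q_i with those from σ_j. The result satisfies every original equation and has the chosen values of a and b. Hence a ⫫ b | ∅. ∎

## References

Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., & Wu, H. (2015). Large supports are required for well-supported Nash equilibria. *APPROX/RANDOM*.

Barbero, F. (2024). On the logic of interventionist counterfactuals under indeterministic causal laws. *FoIKS*.

Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49.

Fagin, R. (1977). Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems*, 2.

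Fagin, R. (1982). Horn clauses and database dependencies. *Journal of the ACM*, 29.

Ferradini, C., Gitton, V., & Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Forré, P., & Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Fritz, T., & Klingler, A. (2023). The d-separation criterion in categorical probability. *Journal of Machine Learning Research*, 24.

Geiger, D., Verma, T., & Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20.

Gogacz, T., & Marcinkowski, J. (2013). Converging to the chase: a tool for finite controllability. *LICS*. arXiv:1204.3432.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20.

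Neal, R. M. (2000). On deducing conditional independence from d-separation in causal graphs with feedback. *Journal of Artificial Intelligence Research*, 12.

Pearl, J., & Dechter, R. (1996). Identifying independencies in causal graphs with feedback. *UAI*.

Sagiv, Y., Delobel, C., Parker, D. S., & Fagin, R. (1981). An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM*, 28.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.

Verma, T., & Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.

Wysocki, T. (2023). The underdeterministic framework. *British Journal for the Philosophy of Science*.
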